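# Sharp Length and Prefix Bounds for Bayesian Rule Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

We present sharper forms of the two bounds that Yang, Rudin and Seltzer proved for Bayesian rule lists. The main result concerns the length of a maximum a posteriori (MAP) list. With $n$ observations, $k$ of them in the smaller class, a MAP list has $O(k\log\log(8n/k))$ rules. For fixed $k$, this replaces a bound of order $\log n/\log\log n$ by one of order $\log\log n$, and we construct datasets that attain our leading constant. For balanced classes and $P$ binary features, with $5\log_2 n\le P\le n$, we find the exact order of the longest MAP list. The earlier bound exceeds it by a factor of up to order $\log\log n$. We also give a prefix bound that is the best possible among those based on the label counts of indistinguishable observations. On large noisy samples, under stated conditions, it discards every prefix that does not begin a MAP list.

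## 1. Introduction

Our aim is to find out how long an optimal Bayesian rule list can be. A rule list is a sequence of IF-THEN rules, and the model of Letham et al. (2015) scores each list by its posterior probability. Length matters because users must read the list and algorithms must search for it. Yang, Rudin and Seltzer (2017) bounded the length by charging each rule its prior cost and supposing that a long list fits the data for free. But every leaf also pays for estimating its own label probability. We show that in a long MAP list these payments must grow geometrically.

The results rest on four ingredients:

(i) A **deletion inequality**. Removing all the small pure leaves of a MAP list at once cannot improve it. This forces the costs of those leaves to grow geometrically (Theorem 1).

(ii) A **price for long antecedents**. A MAP list cannot avoid the prior penalty on the number of conditions in a rule. This improves the bound even for balanced classes.

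(iii) **Extremal datasets**, whose MAP lists are as long as the new bound allows (Theorem 2).

(iv) An **exactly solvable relaxation** for the rules that follow a prefix (Theorems 3 and 4).

Table 1 gives three examples. Each entry in its last column is both an upper and a lower bound.

| Setting | Bound of Yang et al. | Longest possible MAP list |
|---|---|---|
| $k$ fixed, $P=\lceil\log n\rceil$ | $\sim\dfrac{(k+1)\log n}{2\log\log n}$ | $\sim\dfrac{\log\log n}{\log\frac{2k}{2k-1}}$ |
| $k=\lfloor n^{1/10}\rfloor$, $P=\lceil k\log n\rceil$ | $\sim 4.5\,k$ | $\sim(1+2\log 2.75)\,k\approx 3.02\,k$ |
| $k=\lfloor n/2\rfloor$, $P=\lceil 5\log_2 n\rceil$ | $\Theta\Big(\dfrac{n}{\log n}\Big)$ | $\Theta\Big(\dfrac{n}{\log n\,\log\log n}\Big)$ |

*Table 1: Lengths as $n\to\infty$, with a uniform prior on each leaf probability.*

## 2. Review of the Model and the Bounds of Yang et al. (2017)

There are $n$ observations, of which $k$ are positive (label 1) and the rest negative. After exchanging labels if necessary, we take $1\le k\le n/2$. The hyperparameters $\lambda,\eta,\alpha_0,\alpha_1>0$ are arbitrary but fixed, and implied constants may depend on them. Logarithms are natural, $\sigma=\alpha_0+\alpha_1$, and $(x)_r=x(x-1)\cdots(x-r+1)$.

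Antecedents come from a pool $\mathcal A$. The *cardinality* of an antecedent is its number of conditions, and $M_c$ antecedents have cardinality $c$. For the length bounds we assume that every antecedent implies some one-condition antecedent in $\mathcal A$. The pool of all frequent patterns up to a given size has this property. So does the *complete pool* of all $2^P-1$ nonempty conjunctions of $P$ binary features, where $M_c=\binom Pc$. The length bound of Yang et al. uses the counts of the complete pool.

A rule list $d=(a_1,\dots,a_m)$ consists of distinct antecedents, with cardinalities $c_1,\dots,c_m$. An observation is *captured* by the first antecedent it satisfies, or by the default rule if there is none. The $m+1$ captured sets are the *leaves*. A leaf with $u$ positives and $v$ negatives has cost
$$f(u,v)=-\log \mathbb E\big[\theta^u(1-\theta)^v\big],\qquad \theta\sim\mathrm{Beta}(\alpha_1,\alpha_0).$$
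Let $F(d)$ be the sum of the leaf costs. The prior, scaled to equal 1 on the empty list, is
$$\pi(d)=\frac{\lambda^m}{m!}\prod_{j=1}^m\frac{\eta^{c_j}/c_j!}{Z_j\,Q_j}.$$
Here $Q_j$ counts the antecedents of cardinality $c_j$ not used before position $j$, and $Z_j$ is the sum of $\eta^c/c!$ over the cardinalities still available at that position. We write
$$\mathrm{cost}(d)=F(d)-\log\pi(d),\qquad \mathrm{Posterior}(d)=e^{-\mathrm{cost}(d)}.$$
A MAP list minimizes the cost. The empty list has cost $H=f(k,n-k)$.

Yang et al. omit the normalizing constant of the Beta distribution. It equals 1 when $\alpha_0=\alpha_1=1$. Otherwise omitting it amounts to rescaling $\lambda$, so our results cover both conventions. We quote their bounds for $\alpha_0=\alpha_1=1$.

Their Theorem 1 says that the length $m\le 2^P-1$ of a MAP list satisfies
$$\log\frac{m!}{\lambda^m}+\sum_{j=1}^m\log b_j\le H.\tag{1}$$
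The product $b_1\cdots b_m$ is the least possible value of $Q_1\cdots Q_m$, obtained by using up the smallest cardinality classes first.

Their Theorem 2 concerns a prefix $d_p=(a_1,\dots,a_p)$. Suppose that its $p$ leaves have total cost $F_p$, and that $u$ positives and $v$ negatives remain uncaptured. Then no list beginning with $d_p$ has posterior above
$$\Upsilon(d_p)=\frac{\pi(d_p)\,e^{-F_p}}{(u+1)(v+1)}\ \max_{m\ge p}\frac{\lambda^{m-p}\,p!}{m!}.$$

## 3. Sharp Theoretical Bounds

We first strengthen (1) and show when the result is sharp. We then turn to prefixes. All proofs are in the appendices.

### 3.1 Upper Bound on the Length of the List

At most $k$ leaves contain a positive, so a list with many more than $k$ rules has many purely negative leaves. Suppose we delete all such leaves of size at most $s$. We recover the cost of every one of them. The displaced negatives do little harm to the larger negative leaves, and they cost the remaining leaves only about $k(1+\alpha_1)\log s$ in total. A MAP list therefore cannot have many negative leaves of comparable cost.

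**Definition.** Let
$$K=k\Big(1+\frac1{\alpha_1}\Big),\qquad \rho=\frac K{K-1},\qquad C=2+\eta+\max\{0,\log\lambda\}+\sigma+\frac{1+\alpha_1}{\alpha_0}.$$
For each cardinality present in the pool, let $\gamma_c=\max\{1,\,c!/\eta^{c-1}\}$ and $\beta_c=\gamma_cM_c$. Put $\beta=\min_c\beta_c$ and
$$W(m)=\log\frac{m!}{\lambda^m}+\min\sum_c\log\big(\gamma_c^{m_c}(M_c)_{m_c}\big),$$
where the minimum is over integers $0\le m_c\le M_c$ with sum $m$.

For the complete pool, $\beta=P$ once $P$ is large enough in terms of $\eta$.

**Theorem 1.** *Suppose a MAP list has $m>\max\{\lambda,1\}$ rules. Put $w=\log(m\beta)$ and $\tau=\max\{0,\ m-k-\lceil Cm/w\rceil\}$. Then*
$$W(m)+w\big[K(\rho^\tau-1)-\tau\big]\le H.\tag{2}$$

The bracket is nonnegative, and for the complete pool $W(m)$ is at least the left side of (1). Thus (2) implies (1). The factors $\gamma_c$ and the term exponential in $\tau$ are new.

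To solve for $m$, define
$$\phi(m)=\begin{cases}m,&m\le k,\\ k+K(\rho^{m-k}-1),&m>k.\end{cases}$$
Let $\bar m$ be the largest integer $m\ge1$ with $\phi(m)\log(m\beta)\le H$, or 0 if there is none.

**Corollary 1.** *The length $m^*$ of any MAP list satisfies $m^*\le(1+o(1))\,\bar m$ as $\bar m\to\infty$. Uniformly over datasets and pools,*
$$m^*=O\big(k\log\log(8n/k)\big).$$

### 3.2 Matching Lower Bounds

Let $\Lambda(n,k,P)$ be the greatest length of a MAP list over all datasets with $n$ observations, $k$ positives and $P$ binary features, using the complete pool.

**Theorem 2.**

*(a) Consider any sequence of triples $(n,k,P)$ with $\bar m\to\infty$, $P\ge\bar m$ and $\bar m/k\to\xi\in[0,\infty]$. If $\xi>1$ or $\xi=0$, then*
$$\Lambda(n,k,P)=(1+o(1))\,\bar m.$$
*If $0<\xi\le1$, then $\frac1{1+\xi}-o(1)\le\Lambda(n,k,P)/\bar m\le1+o(1)$.*

*(b) For large $n$, uniformly over $5\log_2n\le P\le n$,*
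$$\Lambda(n,\lfloor n/2\rfloor,P)=\Theta\left(\frac n{\log n}\cdot\frac{\log(P/\log n)}{\log P}\right).$$

When $P\ge\bar m$, the bound $\bar m$ is therefore asymptotically within a factor of two of the truth for every class ratio. Its leading constant is exact throughout the range $\xi>1$, which is where the exponential term matters.

### 3.3 Prefix Bound

The bound $\Upsilon$ supposes that later rules can separate the remaining labels perfectly. They cannot separate observations that satisfy the same antecedents. We keep this constraint and optimize exactly over everything else.

**Definition.** Given $d_p$, group the uncaptured observations into *cells* according to which antecedents they satisfy. Merge cells with the same fraction of positives, and sort the resulting $E$ *blocks* by that fraction. Let $G_r$ be the least total leaf cost obtained by cutting this sequence into at most $r$ intervals. Let $\Pi_r$ be the largest prior of a list that extends $d_p$ by exactly $r$ rules. Define
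$$\Upsilon^*(d_p)=e^{-F_p}\max_{0\le r\le|\mathcal A|-p}\Pi_r\,e^{-G_{r+1}}.$$

For comparison, the perfect split heuristic of Sullivan et al. (2024), transferred to lists with $\alpha_0=\alpha_1=1$, is
$$\Upsilon^{\rm split}(d_p)=e^{-F_p}\max\Big\{\Pi_0e^{-f(u,v)},\ \max_{r\ge1}\frac{\Pi_r}{(u+1)(v+1)}\Big\}.$$

**Theorem 3.** *For any pool and any hyperparameters:*

*(a) Every list beginning with $d_p$ has posterior at most $\Upsilon^*(d_p)$.*

*(b) If $\alpha_0=\alpha_1=1$, then $\Upsilon^*\le\Upsilon^{\rm split}\le\Upsilon$.*

*(c) The unused antecedents can be given new truth values, constant on each cell and with cardinalities unchanged, so that some list attains the bound in (a).*

By (c), no smaller bound is valid for all antecedents that respect the cells.

Dynamic programming over the last cut gives each successive $G_r$ in $O(E^2)$ operations. Moreover, $E=O(n^{2/3})$: blocks have distinct count pairs, so $O(x^2)$ of them have size at most $x$, and at most $n/x$ are larger. Only $r\le\max\{E-1,\lambda\}$ matters, because further rules lower the prior and leave $G$ unchanged. The values $\Pi_r$ follow from a dynamic program over the number of rules of each cardinality.

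The next theorem describes what the bound prunes. Let $v^*$ be the MAP posterior, and say that $d_p$ *survives* if $\Upsilon^*(d_p)\ge v^*$.

**Theorem 4.** *Fix the pool. Let the observations be i.i.d., with labels generated by a list $d^\circ$ from the pool. Suppose its leaves have positive probability and distinct label probabilities in $(0,1)$. With probability tending to one as $n\to\infty$, the following hold for all prefixes at once.*

*(a) Every nonempty leaf of a surviving prefix is a leaf of $d^\circ$.*

*(b) If all antecedents have the same cardinality and $\lambda<|\mathcal A|$, a prefix survives if and only if it begins a MAP list.*

### 3.4 Demonstrations

Take $\alpha_0=\alpha_1=1$, so that $K=2k$ and $H=\log\big((n+1)\binom nk\big)$.

**Demonstration 1:** Let $k$ be fixed and $P=\lceil\log n\rceil$. Then $H\sim(k+1)\log n$. Near its threshold, (1) charges about $2\log\log n$ per rule. In contrast, the definition of $\bar m$ gives $\bar m\log\rho\sim\log\log n$. With Theorem 2(a), this is the first row of Table 1.

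**Demonstration 2:** Let $k=\lfloor n^\epsilon\rfloor$ with $0<\epsilon<1/3$, and let $P=\lceil k\log n\rceil$. Then $H\sim(1-\epsilon)k\log n$, and (1) allows about $k(1-\epsilon)/(2\epsilon)$ rules. Solving for $\bar m$ gives the true value,
$$\Lambda\sim k\Big(1+2\log\frac{1+\epsilon}{4\epsilon}\Big).$$

**Demonstration 3:** Let the pool consist of $P>\max\{\lambda,2\}$ single features, which are independent fair bits. The label is 1 with probability $0.6$ when the first feature is 1, and with probability $0.4$ otherwise. Let $h$ be the entropy of a coin with bias $0.6$. Then $-\log v^*\sim nh$ in probability.

Consider a prefix of $p<P$ rules that starts with the first feature. Both $-\log\Upsilon$ and $-\log\Upsilon^{\rm split}$ are asymptotic to $(1-2^{-p})nh$. So for large $n$ these bounds retain at least $(P-1)!$ prefixes, even when $v^*$ is known. By Theorem 4, $\Upsilon^*$ retains exactly one nonempty prefix.

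## 4. Related Works and Discussion

The closest work is Yang et al. (2017), from which we take the comparison with the empty list. Angelino et al. (2018) bound the length of lists that minimize misclassification error plus a linear penalty. They also obtain support bounds by deleting one rule. Our argument deletes a whole range of leaves and does so at every scale, which produces the geometric growth. We know of no earlier doubly logarithmic bound for this posterior, and of no earlier lower bounds on $\Lambda$. The shattered set used for Theorem 2(b) is a version of Littlestone's (1988) construction for monotone DNF formulas.

The prefix bound has more direct precedents. Indistinguishable observations are the *equivalent points* of Angelino et al. (2018). Zhang et al. (2023) cluster such points optimally to bound the squared loss of regression trees; see also van der Linden et al. (2026). Our $\Upsilon^*$ carries that idea to the marginal likelihood and the rule list prior. The reduction to intervals is the consecutive partition principle of Chakravarty, Orlin and Rothblum (1982, 1985), and we include its short proof. For Bayesian trees, Sullivan et al. (2024) assume a perfect split, and Theorem 3(b) makes the comparison. Theorem 4 uses the expansion behind the criterion of Schwarz (1978).

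The results have limits. We have not optimized $C$, so the exponential term in (2) can vanish on small problems. The leading constant of $\Lambda$ remains open for $0<\xi\le1$, and we do not claim sharpness for unbalanced classes when $P<\bar m$. If no cell contains both labels, the relaxation behind $\Upsilon^*$ again permits a perfect split. Theorem 4 is a large-sample statement for a fixed pool, and we report no experiments.

## Conclusion

The length bound is most useful when one class is rare or when there are few features. Once a MAP list has substantially more rules than there are minority observations, the sample size needed to support it grows doubly exponentially in the number of extra rules per minority observation. The prefix bound is most useful when labels are noisy and feature patterns repeat.

## Appendix A. Proof of Theorem 1

The function $f$ is nonnegative, smooth and increasing in each argument on $[0,\infty)^2$, with $f(0,0)=0$. It is concave by Hölder's inequality. The Beta integral gives
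$$f(u,v+1)-f(u,v)=\log\Big(1+\frac{u+\alpha_1}{v+\alpha_0}\Big),\tag{3}$$
and the symmetric identity for $u$. We also use the inequality $(x)_r\ge(x/e)^r$ for integers $x\ge1$ and $0\le r\le x$.

The first lemma says that the prior cost is nearly additive over rules. Call a list of $m$ rules *open* if it is empty or if some one-condition antecedent is absent from its first $m-1$ rules.

**Lemma 1.** *For a list $d$ of $m$ rules, put $S(d)=\log(m!/\lambda^m)+\sum_j\log\beta_{c_j}$.*

*(a) Every list satisfies $-\log\pi(d)\le S(d)+\eta m$.*

*(b) An open list satisfies $-\log\pi(d)\ge W(m)$ and $-\log\pi(d)\ge S(d)-m$.*

*(c) A MAP list with $m>\lambda$ is open.*

**Proof.** Part (a) follows from $Z_j\le e^\eta-1\le\eta e^\eta$ and $Q_j\le M_{c_j}$.

In an open list, cardinality 1 is available at every position. Hence $Z_j\ge\max\{\eta,\ \eta^{c_j}/c_j!\}$, which gives $(\eta^{c_j}/c_j!)/Z_j\le1/\gamma_{c_j}$. If $m_c$ rules have cardinality $c$, then
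$$\prod_jQ_j=\prod_c(M_c)_{m_c}\ge e^{-m}\prod_jM_{c_j}.$$
This proves (b).

If $d$ is not open, its last antecedent implies an earlier one and captures nothing. Removing it preserves $F$ and multiplies the prior by at least $m/\lambda$. This proves (c). ∎

The next lemma bounds the effect of adding negatives to a leaf. The bound is affine in the number added, so we will not need to know where displaced observations land.

**Lemma 2.** *For integers $u,v,\Delta\ge0$ and real $s>0$,*
$$f(u,v+\Delta)-f(u,v)\le(u+\alpha_1)\Big[\log\Big(1+\frac s\sigma\Big)+\frac1{\alpha_0}\Big]+\frac{\sigma\Delta}s.$$
*If $s$ is an integer, then $\alpha_1\log(1+s/\sigma)\le f(0,s)$.*

**Proof.** Put $A=u+\alpha_1$. By (3), the difference is at most $A/\alpha_0+\log\prod_{j=1}^\Delta(1+A/j)$. For $0<\zeta<1$, the binomial series gives
$$\prod_{j=1}^\Delta\Big(1+\frac Aj\Big)=\sum_{j=0}^\Delta\binom{j+A-1}j\le\zeta^{-\Delta}(1-\zeta)^{-A}.$$
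Take $\zeta=s/(s+\sigma)$ and use $\log(1/\zeta)\le\sigma/s$.

For the second claim, (3) and $\log(1+x)\ge x/(1+x)$ give
$$f(0,s)\ge\sum_{j=0}^{s-1}\frac{\alpha_1}{j+\sigma}\ge\alpha_1\log\Big(1+\frac s\sigma\Big).\qquad∎$$

Take $u=k$, $v=0$, $\Delta=n-k$ and $s=n/k$. Since $f(k,0)=O(k)$, we obtain the upper bound in
$$k\log(n/k)\le H\le(k+\alpha_1)\big(\log(n/k)+O(1)\big).\tag{4}$$
The lower bound holds because $\theta^k(1-\theta)^{n-k}\le(k/n)^k$.

**Lemma 3.** *Choose any $i\le m$ of the $m+1$ leaves of $d$. There is a sublist $d'$ with $m-i$ rules whose leaves are the unchosen leaves of $d$, each possibly enlarged by observations from the chosen leaves.*

**Proof.** Delete the rules of the chosen leaves. Observations in unchosen leaves stay where they were. If the default leaf was chosen, only $i-1$ rules have been deleted. In that case delete the last remaining rule as well, so that its leaf becomes part of the new default leaf. ∎

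**Proof (of Theorem 1).** Let $d$ be the MAP list. By Lemma 1 and comparison with the empty list,
$$W(m)+F(d)\le\mathrm{cost}(d)\le H.$$
It remains to show that $F(d)\ge w[K(\rho^\tau-1)-\tau]$. We may assume $\tau>0$, so $m>k$.

At least $m+1-k$ leaves contain no positive. List the sizes of all such leaves as $s_1\le s_2\le\cdots$. Put $\ell_i=f(0,s_i)$ and $X_i=\ell_1+\dots+\ell_i$. Fix $1\le i\le m-k$, and apply Lemma 3 to the first $i$ of these leaves to get $d'$.

*The prior.* Apply Lemma 1(b) to $d$ and Lemma 1(a) to $d'$. This gives
$$\log\frac{\pi(d')}{\pi(d)}\ge\log\frac{(m)_i}{\lambda^i}+i\log\beta-(1+\eta)m\ge iw-\big(2+\eta+\max\{0,\log\lambda\}\big)m.$$

*The likelihood.* The chosen leaves cost $X_i$ and hold at most $is_i$ observations, all negative. Suppose $s_i>0$. An unchosen leaf without positives has size at least $s_i$. By (3), adding $\Delta$ negatives to it costs at most $\sigma\Delta/s_i$.

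To each leaf with positives, apply Lemma 2 with $s=s_i$. There are at most $k$ such leaves, so their values of $u+\alpha_1$ sum to at most $k(1+\alpha_1)=\alpha_1K$. The total increase in the cost of the unchosen leaves is therefore at most
$$K\ell_i+\frac{k(1+\alpha_1)}{\alpha_0}+\sigma i.$$
This also holds when $s_i=0$, since then nothing moves.

*The recursion.* Since $\mathrm{cost}(d)\le\mathrm{cost}(d')$ and $i,k\le m$, we obtain the deletion inequality
$$X_i+iw-Cm\le K\ell_i=K(X_i-X_{i-1}).$$
Let $i_0=\lceil Cm/w\rceil$, so that $i_0+\tau=m-k$. For $1\le j\le\tau$, it follows that
$$X_{i_0+j}\ge\rho X_{i_0+j-1}+\frac{jw}{K-1}.$$
The sequence $Y_j=w[K(\rho^j-1)-j]$ satisfies this recursion with equality, and $Y_0=0\le X_{i_0}$. Hence $F(d)\ge X_{m-k}\ge Y_\tau$. ∎

**Proof (of Corollary 1).** We may assume $m=m^*>\max\{\lambda,1\}$. Put $\mu=m-\lceil Cm/w\rceil$. The bound on falling factorials gives $W(m)\ge mw-Cm\ge\mu w$. If $\mu\ge1$, then (2) yields
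$$H\ge w\,\phi(\mu)\ge\phi(\mu)\log(\mu\beta).$$
So $\mu\le\bar m$ in every case, and $m\le\bar m+\lceil Cm/\log m\rceil$. This proves the first claim and shows that $m=O(\bar m+1)$.

If $\bar m>\max\{k,2\}$, then $K(\rho^{\bar m-k}-1)\le H$. Since $\log\rho\ge1/K$, we get $\bar m\le k+K\log(1+H/K)$. The second claim now follows from (4). ∎

## Appendix B. Proof of Theorem 2

Stirling's formula gives
$$f(u,v)=(u+\alpha_1)\log(v+1)+O(1)\quad\text{for }u\in\{0,1\},\tag{5}$$
and likewise $f(u,0)=\alpha_0\log(u+1)+O(1)$ for all $u$.

The upper bound in (a) is Corollary 1. For the lower bound, put $w=\log(\bar mP)$, which tends to infinity. Eventually $\beta=P$, so $H\ge w\phi(\bar m)$. The next lemma lets us bound the length of a MAP list without identifying it.

**Lemma 4.** *Fix $\delta>0$. Put $w'=(1+\delta)w$ and $J(d)=F(d)+w'|d|$, where $|d|$ is the number of rules. Let $d^\circ$ consist of $m$ one-condition rules, with $m\le\bar m$ and $m=\Theta(\bar m)$. If $J(d^\circ)\le\min_dJ(d)+o(mw)$, then every MAP list has at least $(1-o(1))m$ rules.*

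**Proof.** Let $d$ be a MAP list with $r\le m$ rules. It is open because $r\le P$. Lemma 1 and the inequality $r!\ge\bar m^re^{-\bar m}$ give
$$-\log\pi(d)\ge rw-O(m),\qquad-\log\pi(d^\circ)\le mw+O(m).$$
Hence $F(d)+rw\le F(d^\circ)+mw+O(m)$. Adding $J(d^\circ)\le J(d)+o(mw)$ gives $\delta w(m-r)\le o(mw)$. ∎

### Part (a) when $\xi>1$

*Parameters.* Fix $0<\epsilon<1/2$, and put
$$\kappa=1+\frac1{\alpha_1},\qquad z=(\bar m-k)\log\rho,\qquad L=\log\frac n{3(k+\alpha_1)}.$$
We have $z\ge(\bar m-k)/(\kappa k)$ and $\bar m-k\to\infty$. So $z$ is bounded away from zero and $1/k=o(z)$. By (4),
$$(k+\alpha_1)(L+O(1))\ge H\ge wk\big[1+\kappa(e^z-1)\big].$$
Because $\kappa\ge1$, the bracket is at least $e^{\epsilon z}[1+\kappa(e^{(1-\epsilon)z}-1)]$. Also, $e^{\epsilon z}k/(k+\alpha_1)\ge e^{\epsilon z-\alpha_1/k}$, which eventually exceeds a constant greater than 1. So for some fixed $\delta>0$ and $w'=(1+\delta)w$, eventually
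$$L\ge w'\big[1+\kappa(e^{(1-\epsilon)z}-1)\big].\tag{6}$$

Divide the positives into groups. Use one group if $k\le\sqrt w$, and otherwise use groups with sizes between $\lfloor\sqrt w\rfloor$ and $2\sqrt w$. For a group of size $g$, define
$$\rho_g=\frac{\kappa g}{\kappa g-1},\qquad t=\Big\lfloor\frac{(1-\epsilon)z}{\log\rho_g}\Big\rfloor,\qquad\ell_j=w'(\rho_g^j-1)\quad(0\le j\le t).$$
Summing a geometric series, and using (6), we get
$$\sum_{j=1}^h(w'+\ell_j)=\kappa g\,\ell_h\quad(0\le h\le t),\qquad L\ge w'+\kappa\ell_t.\tag{7}$$

Let $m$ be the sum of $g+t$ over the groups. Then
$$m=k+(1-\epsilon+o(1))(\bar m-k).$$
This is immediate if $k\le\sqrt w$. Otherwise it follows from $\log\rho_g\sim1/(\kappa g)$ and $\log\rho\sim1/(\kappa k)$. In particular, eventually $m\le\bar m\le P$.

*The dataset.* Give each group its own $g$ row features and $t$ column features. Any feature not mentioned below is 0.

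- The $i$th positive of a group has row feature $i$ equal to 1.
- For each row $i$ and column $j$ of a group, there is a set $T_{ij}$ of $\lceil e^{\ell_j/\alpha_1}\rceil$ negatives with those two features equal to 1.
- The remaining $n_0$ negatives have all features 0.

By (7), $\ell_j/\alpha_1\le L-w$. So the sets $T_{ij}$ hold at most $2k\bar me^{L-w}\le n/P$ observations in total. The construction is therefore possible, and eventually $n_0\ge n/3$.

Let $d^\circ$ list all column features and then all row features. By (5), the leaf of column $j$ costs $\ell_j+O(\log w)$, and each row leaf costs $O(1)$. By (7),
$$J(d^\circ)=f(0,n_0)+\sum_{\rm groups}g(w'+\kappa\ell_t)+O(m\log w).\tag{8}$$

*Comparison with an arbitrary list.* The default leaf of any list $d$ contains the $n_0$ zero vectors. If it also holds $u$ positives, it costs at least $f(0,n_0)+uL$, by the symmetric form of (3). An antecedent that captures anything is a row feature, a column feature, or the conjunction of a row and a column from one group.

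Charge each group $w'$ plus the leaf cost for each of its rules in $d$, and $L$ for each of its positives in the default leaf. Then $J(d)$ is at least $f(0,n_0)$ plus the total charge.

Fix a group. If row rule $i$ is absent from $d$, put $h_i=t$. If it is present, let $h_i$ be the largest $j$ for which it captures $T_{ij}$, or 0 if there is none. In the first case, positive $i$ lies in the default leaf and is charged $L$. In the second, row rule $i$ captures it. By (7) in the first case and (5) in the second, row $i$ is charged at least $w'+\kappa\ell_{h_i}-O(1)$.

Choose $i^*$ to minimize $h_i$, and write $h=h_{i^*}$. For each $h<j\le t$, the set $T_{i^*j}$ satisfies row rule $i^*$, which is present but does not capture it. So it is captured by column rule $j$ or by the conjunction of row $i^*$ and column $j$. These rules are distinct for distinct $j$. By (5), each is charged at least $w'+\ell_j-O(1)$. The group is thus charged at least
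$$g(w'+\kappa\ell_h)+\sum_{j=h+1}^t(w'+\ell_j)-O(g+t)=g(w'+\kappa\ell_t)-O(g+t),$$
where the equality follows from (7).

Comparison with (8) verifies the hypothesis of Lemma 4. Hence $\liminf\Lambda/\bar m\ge1-\epsilon$, and $\epsilon$ was arbitrary. ∎

### Part (a) when $\xi\le1$

Here $k\to\infty$. Fix $\delta>0$, and put
$$w'=(1+\delta)w,\qquad s=\lceil(1+2\delta)k/\bar m\rceil,\qquad m=\lfloor k/s\rfloor.$$
Then $1\ge m/\bar m\ge1/(1+2\delta+\xi)-o(1)$.

Divide the positives into $m$ groups of size at least $s$. Place each group at its own unit vector, and place all negatives at the zero vector. Let $d^\circ$ list the $m$ features used.

Put $L=(H-f(0,n-k))/k$. By concavity, $f(u,n-k)\ge f(0,n-k)+uL$ for $0\le u\le k$. Since $k\to\infty$ and $k\le n/2$, (4) and (5) give $f(0,n-k)=O(\log n)=o(H)$. Therefore
$$L\ge(1-o(1))\max\{\log2,\ \bar mw/k\}.$$
For a group of size $s'\ge s$, we then have $s'L\ge(1+2\delta-o(1))w$ and $s'L\ge s'/2$. It follows that $f(s',0)=o(s'L)$, so eventually $s'L\ge f(s',0)+w'$.

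In any list, a group either has its own rule and contributes $f(s',0)+w'$ to $J$, or lies in the default leaf and contributes at least $s'L$. Thus $d^\circ$ minimizes $J$. Apply Lemma 4 and let $\delta\to0$. ∎

### Part (b)

Put $\nu=\log(P/\log n)$, which is at least $1.9$.

*Upper bound.* Let a MAP list have $m$ rules. We may assume $m\ge\sqrt n$. Put $c_0=\log n/(10\nu)$. The number of antecedents with cardinality at most $c_0$ is at most
$$(eP/c_0)^{c_0}=e^{c_0(1+\nu+\log(10\nu))}\le e^{4\nu c_0}=n^{0.4}.$$
So among any $m$ antecedents, at least $m/2$ have cardinality above $c_0$. For large $P$,
$$\beta_c\ge(P)_c/\eta^{c-1}\ge\eta\big(P/(e\eta)\big)^c\ge P^{c/2}.$$
Since $\log(m!/\lambda^m)\ge m$ for large $m$, we get $W(m)\ge\frac14mc_0\log P$. Theorem 1 and $H=O(n)$ give the claim.

*Lower bound.* For a constant $A\ge1$ chosen below, put
$$q=\Big\lfloor\log_2\frac{P-1}{2\lceil\log_2n\rceil}\Big\rfloor,\quad c=\Big\lceil\frac{\log_2n}q\Big\rceil,\quad D=cq,\quad s=\Big\lceil\frac{A\log P}q\Big\rceil,\quad m=\Big\lfloor\frac k{Ds}\Big\rfloor.$$
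For large $n$ we have $q\ge1$, $q=\Theta(\nu)$ and $\log_2n\le D\le2\log_2n$. So $m$ has the order claimed in the theorem. We use $2c$ sets of $2^q$ features and one spare feature, which is at most $P$ features in all.

Choose $m$ distinct addresses $\omega\in\{1,\dots,2^q\}^c$, and form the $N=mD$ points $(\omega,i)$ with $1\le i\le D$. In each of the first $c$ feature sets, exactly one feature is 1, and it records the corresponding coordinate of $\omega$. Divide $\{1,\dots,D\}$ into $c$ segments of size $q$. Each segment has its own feature set, with one feature for each subset $U$ of the segment. That feature is 1 exactly when $i\notin U$. The spare feature is 0 on all these points.

Given any labeling of the points, take $s$ copies of each. This uses at most $k$ observations. Put the remaining positives at the spare unit vector and the remaining negatives at zero.

For each address, a conjunction of $2c$ features selects exactly its positive points. These $m$ rules and the spare feature make every leaf pure. We have $\log\beta_{2c}=O(c\log P)$ and $\log n\le c\log P$. By Lemma 1(a), this list costs $O(mc\log P)$. Since $\pi\le e^\lambda$, every MAP list has $F\le C'mc\log P$, where $C'\ge1$ does not depend on $A$ or on the labeling.

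Now $f(u,v)\ge\min\{u,v\}$, because $\theta(1-\theta)\le1/4$. So majority voting in the leaves of a MAP list mislabels at most $F/s\le C'N/A$ of the $N$ points. Take $A=10C'$, which makes this at most $N/10$.

On these points, conjunctions define at most $(2^q+1)^c2^D\le8^D$ distinct subsets, including the empty set. Lists with at most $m/10$ rules and a label at each leaf therefore define at most
$$2(2\cdot8^D)^{m/10}\le2^{1+0.4N}$$
classifiers. Each is within Hamming distance $N/10$ of at most $2^{0.47N}$ labelings. For large $N$, some labeling is within that distance of none of them. For this labeling, every MAP list has more than $m/10$ rules. ∎

## Appendix C. Proof of Theorem 3

**Lemma 5.** *The least total leaf cost over all partitions of the cells into at most $r$ parts is $G_r$.*

**Proof.** Take any such partition, with count vectors $S_1,\dots,S_r$, some possibly zero. Reassign each cell, with count vector $V$, to the least $j$ that minimizes $\langle\nabla f(S_j),V\rangle$. Let $S'_j$ be the new count vectors. By concavity and the choice of assignment,
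$$\sum_jf(S'_j)\le\sum_jf(S_j)+\sum_j\langle\nabla f(S_j),S'_j-S_j\rangle\le\sum_jf(S_j).$$
After division by the cell's size, $\langle\nabla f(S_j),V\rangle$ is affine in the cell's fraction of positives. So the assignment depends only on that fraction, and the fractions assigned to each $j$ form an interval. The new partition thus consists of intervals of blocks. ∎

**Proof (of Theorem 3).** An extension by $r$ rules partitions the cells into at most $r+1$ parts and has prior at most $\Pi_r$. Lemma 5 gives (a).

For (b), note that for integers $u,v\ge0$,
$$e^{f(u,v)}=(u+v+1)\binom{u+v}u\ge(u+1)(v+1).$$
Also $\prod_j(u_j+1)\ge1+\sum_ju_j$. Hence $e^{G_r}\ge(u+1)(v+1)$ for every $r$, where $(u,v)$ counts all uncaptured observations. Together with $G_1=f(u,v)$ and $\Pi_r\le\pi(d_p)\lambda^rp!/(p+r)!$, this gives both inequalities.

For (c), choose $r$ attaining $\Upsilon^*(d_p)$, an extension attaining $\Pi_r$, and $r+1$ possibly empty intervals attaining $G_{r+1}$. Among the uncaptured observations, make the $j$th added antecedent true exactly on interval $j$. The default rule captures the last interval, and the prior is unchanged. ∎

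## Appendix D. Proof of Theorem 4

Call the vector of antecedent truth values of an observation its *type*. There are finitely many types of positive probability, and all of them appear with probability tending to one. For a partition $\mathcal S$ of these types, let $F(\mathcal S)$ be its total leaf cost. Let $\mathcal S^\circ$ be the partition defined by $d^\circ$. We first show that
$$F(\mathcal S)-F(\mathcal S^\circ)\to\infty\quad\text{in probability, for each }\mathcal S\ne\mathcal S^\circ.\tag{9}$$

By Stirling's formula, a part with $N$ observations and positive fraction $\hat\theta$ costs $Nh(\hat\theta)+\frac12\log n+O_{\mathbb P}(1)$, where $h$ is the binary entropy function. Suppose some part of $\mathcal S$ meets two leaves of $d^\circ$. The law of large numbers and the strict concavity of $h$ then make the difference in (9) grow linearly in $n$.

Otherwise $\mathcal S$ strictly refines $\mathcal S^\circ$. Consider a part with true label probability $\theta$. Its negative log-likelihood at $\theta$ exceeds $Nh(\hat\theta)$ by $N\,\mathrm{KL}(\hat\theta\,\|\,\theta)=O_{\mathbb P}(1)$. These log-likelihoods have the same sum for both partitions. So the difference in (9) is $\frac12(|\mathcal S|-|\mathcal S^\circ|)\log n+O_{\mathbb P}(1)$, which proves (9).

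For any prefix, we can write $\Upsilon^*(d_p)=\pi(d)e^{-F(\mathcal S)}$. Here $d$ extends $d_p$ by some number $r$ of rules, and $\mathcal S$ consists of the nonempty leaves of $d_p$ and at most $r+1$ further parts. There are finitely many partitions, and $\pi$ takes finitely many positive values. By (9), with probability tending to one and for all prefixes,
$$\Upsilon^*(d_p)\ge\mathrm{Posterior}(d^\circ)\quad\Longrightarrow\quad\mathcal S=\mathcal S^\circ\ \text{ and }\ \pi(d)\ge\pi(d^\circ).\tag{10}$$
Since $v^*\ge\mathrm{Posterior}(d^\circ)$, this proves (a).

For (b), put $M=|\mathcal A|$. A list of $m$ rules has prior $\lambda^m/(m!\,(M)_m)$. This decreases strictly in $m$, because $(m+1)(M-m)\ge M>\lambda$ for $0\le m<M$.

Let $d^\circ$ have $m^\circ$ rules, and let a surviving prefix have $p_0$ empty leaves. In (10), the equality $\mathcal S=\mathcal S^\circ$ forces $p+r\ge m^\circ+p_0$. The inequality between priors forces $p+r\le m^\circ$. Thus $p_0=0$, $p\le m^\circ$ and $\Upsilon^*(d_p)=\mathrm{Posterior}(d^\circ)$. The empty prefix always survives, so $d^\circ$ is a MAP list.

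Finally, a surviving prefix captures exactly $p$ whole leaves of $d^\circ$. Take the other leaves of $d^\circ$ in their original order, and append the antecedents of all but the last. Each appended antecedent is true on its own leaf and false on all later leaves. The resulting list has $m^\circ$ rules and partition $\mathcal S^\circ$, so it is a MAP list. Conversely, every prefix of a MAP list survives by Theorem 3(a). ∎
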